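\documentclass{llncs}

\usepackage{amssymb,amsmath}

\def\Sum{{\sf SUM}}
\def\pos{{\sf PoS}}
\def\C{{\cal C}}
\def\G{{\cal G}}

\begin{document}

\title{How the Social Network Determines the Price of Stability of Linear Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We study the best pure Nash equilibrium of linear congestion games in which each player minimizes her own cost plus the costs of the others, weighted by a symmetric matrix with entries in $[0,1]$. Bil\`o \cite{B13} placed the price of stability of these games between $1+1/\sqrt2$ and $2$. We prove that it is $2$, already for boolean matrices and load balancing on identical resources, where selfish players achieve $1$. We then determine how it depends on the social network. For every class of networks whose members can be replicated within the class, such as any class closed under disjoint unions or under joins, the worst-case price of stability is the supremum of the values of explicit linear programs. It equals $1+\sqrt{2/3}$ for disjoint unions of cliques, $2k/(k+1)$ for independence number at most $k$, and $2-2/(2+(2\sqrt{r-1}+\sqrt{2r-1})^2)$ for clique number at most $r\geq2$. Finally, forbidding one induced subgraph $H$ brings the worst case below $2$ if and only if $H$ is a complete split graph.
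\end{abstract}

\section{Introduction}

In a {\em congestion game}, each player selects a set of resources and pays, on each of them, a latency that depends on the number of its users. Rosenthal \cite{R73} showed through a potential function that pure Nash equilibria always exist. Their quality is measured by the {\em price of anarchy} \cite{KP99} and the {\em price of stability} \cite{ADKTWR04}, the ratios between the total cost of the worst, respectively the best, equilibrium and the optimal cost.

Both ratios are known for selfish players and linear latencies. The price of anarchy is $5/2$ \cite{AAE05,CK05}, and the price of stability is $1+1/\sqrt3$ \cite{CFKKM11,CK05b}. The latter is $1$ in {\em load balancing} games with identical resources, in which each player picks a single resource. Christodoulou and Gairing \cite{CG13} found the price of stability for polynomial latencies.

\

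\noindent{\bf Motivations and Previous Related Works.} Caragiannis {\em et al.} \cite{CKKKP10} and Chen {\em et al.} \cite{CKKS11} showed that altruism can increase the price of anarchy. For the best equilibrium, uniform altruism helps. If every player gives the same weight to the cost of every other player, the price of stability falls from $1+1/\sqrt3$ to $1$ as this weight grows from $0$ to $1$ (Bil\`o \cite{B13}; see Kleer and Sch\"afer \cite{KS17} for a wider family of uniform models).

People, however, care about their friends more than about strangers. Following the social context games of Ashlagi {\em et al.} \cite{AKT08}, Bil\`o {\em et al.} \cite{BCFG13} let each player of a linear congestion game add to her cost those of her neighbors in a graph. Anagnostopoulos {\em et al.} \cite{ABKS13} replaced the graph with a matrix $\Gamma$ of weights. When $\Gamma$ is symmetric with unit diagonal, an exact potential exists \cite{B13,BCFG13,HS12}. For weights in $[0,1]$, the price of anarchy is $17/3$ (Bil\`o \cite{B13}, Rahn and Sch\"afer \cite{RS13}), and the lower bound of \cite{B13} uses a network which is a forest. Han {\em et al.} \cite{HSW19} proved that it is $4$ when the network is a disjoint union of cliques, which they call {\em tribes}.

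For the price of stability under symmetric contexts, Bil\`o \cite{B13} gave an upper bound of $2$, and a lower bound of $1+1/\sqrt2$ on a bipartite network. He asked for the exact value and expected it to be $2$. We know of no published improvement of either bound. Behind this gap lies a broader question: which features of a social network make even the best equilibrium inefficient?

The known upper bounds analyze a global minimizer of the potential. The inefficiency of such minimizers was studied in its own right by Asadpour and Saberi \cite{AS09} and by Kawase and Makino \cite{KM13}. Linear programs that bound the price of stability from above appear in the primal-dual method of Bil\`o \cite{B12} and in Chandan {\em et al.} \cite{CPM21}. Lower bounds are harder, since they must control all equilibria. A prescribed network adds a further difficulty, because the players are no longer interchangeable.

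\

\noindent{\bf Our Contribution.} All our results concern linear latencies and symmetric matrices with unit diagonal and entries in $[0,1]$. Equilibria are pure unless stated otherwise.

We first answer Bil\`o's question (Theorem \ref{thm-two}). The price of stability is $2$. The lower bound holds for load balancing on identical resources, with a boolean matrix, and even for coarse correlated equilibria. So friendship takes the class of games in which selfish players lose nothing to the worst value possible.

We then characterize the worst-case price of stability of every {\em replicable} class of contexts, meaning that arbitrarily many disjoint copies of any member occur in some member (Theorem \ref{thm-lp}). It is the supremum, over the class, of the value of a linear program with one multiplier for each set of players. The lower bound adds a small group of players who destroy every equilibrium except the potential minimizer, whatever their own friendships are. This gives the following exact values.

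\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
\ Social networks & Price of stability & \\\hline\hline
\ no friendships & $1+\sqrt{1/3}\approx1.577$ & \ \cite{CFKKM11,CK05b}\\\hline
\ independence number $\leq k$\ \ & $2k/(k+1)$ & \ Theorem \ref{thm-ind}\ \ \\\hline
\ tribes & $1+\sqrt{2/3}\approx1.816$ & \ Theorem \ref{thm-tribes}\\\hline
\ bipartite, or triangle-free & $(48+8\sqrt3)/33\approx1.874$ & \ Theorem \ref{thm-clique}\\\hline
\ clique number $\leq r$, $r\geq2$ & \ $2-2/\big(2+(2\sqrt{r-1}+\sqrt{2r-1})^2\big)$\ \ & \ Theorem \ref{thm-clique}\\\hline
\ all & $2$ & \ Theorem \ref{thm-two}\\\hline
\end{tabular}
\end{center}

Finally, we identify the pattern that the value $2$ requires: a large clique whose members are all friends with a large set of mutual strangers. Let $\cal F$ be a single graph or a finite family of $2$-connected graphs. Excluding $\cal F$ as induced subgraphs brings the worst case below $2$ if and only if $\cal F$ contains a complete split graph (Theorem \ref{thm-dich}).

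\section{Preliminaries}

A {\em linear congestion game} $\G$ has a set $V$ of $n\geq2$ players and a set $E$ of resources with latencies $\ell_e(x)=\alpha_ex+\beta_e$, where $\alpha_e,\beta_e\geq0$. A strategy is a non-empty set of resources. In a profile $S=(s_i)_{i\in V}$, let $N_e(S)$ be the set of users of $e$. Player $i$ pays $c_i(S)=\sum_{e\in s_i}\ell_e(|N_e(S)|)$, and $\Sum(S)=\sum_ic_i(S)$. We assume $\beta_e=0$, since a constant term can be replaced by one private resource per player without changing any cost. We call $\alpha_e$ the {\em slope} of $e$. In a load balancing game all strategies are singletons.

A {\em context} is a symmetric matrix $\Gamma\in[0,1]^{V\times V}$ with unit diagonal. In the game $(\G,\Gamma)$, player $i$ minimizes $\widehat c_i(S)=\sum_j\gamma_{ij}c_j(S)$. Let $S_{-i}\diamond t$ be the profile reached from $S$ when $i$ switches to $t$. The profile $S$ is a pure Nash equilibrium if $\widehat c_i(S)\leq\widehat c_i(S_{-i}\diamond t)$ for all $i$ and $t$. A distribution over profiles is a coarse correlated equilibrium if these inequalities hold in expectation. The price of stability $\pos(\G,\Gamma)$ is the least value of $\Sum$ at a pure Nash equilibrium divided by the least value of $\Sum$ overall, with $0/0=1$. For a class $\C$ of contexts, $\pos(\C)$ is the supremum of $\pos(\G,\Gamma)$ over all $\Gamma\in\C$ and all linear congestion games $\G$ on the players of $\Gamma$.

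For $i,j\in V$ and $X,Y\subseteq V$, put
$$w_{ij}=1+\gamma_{ij},\qquad w(X,Y)=\sum_{i\in X}\sum_{j\in Y}w_{ij},\qquad\psi(X)=w(X,X).$$
When $i$ joins a resource $e$ used by a set $X\not\ni i$, the value $\widehat c_i$ grows by
\begin{equation}\label{eq-marg}
\alpha_e\big(1+w(\{i\},X)\big)=\frac{\alpha_e}{2}\big(\psi(X\cup\{i\})-\psi(X)\big).
\end{equation}
Hence $\Psi(S)=\sum_e\alpha_e\psi(N_e(S))$ is twice the exact potential of \cite{B13}, and the pure Nash equilibria are its local minima. Since $|X|^2\leq\psi(X)\leq2|X|^2$, a global minimizer of $\Psi$ costs at most twice the optimum. This is the upper bound of \cite{B13}.

A boolean context is a {\em network}. We view it as a graph, calling two distinct players {\em friends} if they are adjacent and {\em strangers} otherwise. Let $f(X)$ and $\bar f(X)$ count the unordered pairs of friends and of strangers in $X$. Let $f(X,Y)$ count the ordered pairs of friends in $X\times Y$. Then
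\begin{equation}\label{eq-psi}
\psi(X)=|X|^2+|X|+2f(X)=2|X|^2-2\bar f(X).
\end{equation}
The {\em join} of two graphs is their disjoint union together with all edges between them. A {\em complete split graph} is the join of a clique and an independent set, either of which may be empty.

\section{Price of Stability for General Social Contexts}\label{sec-two}

To approach the value $2$, each resource must host strangers at equilibrium and friends at the optimum. If these two groups are linked with density $\sqrt2-1$, the potential of the resource is essentially a perfect square, and this convexity controls all equilibria at once. We describe the instance with the game graphs of \cite{CFKKM11}. Layered instances are used for the price of stability of weighted games in \cite{CGGS18}.

\begin{theorem}\label{thm-two}
For every $\epsilon>0$, there are a load balancing game $\G$ with $\ell_e(x)=x$ for all $e$ and a network $\Gamma$ such that every coarse correlated equilibrium of $(\G,\Gamma)$ has expected cost at least $2-\epsilon$ times the optimum. In particular, the class of all contexts has price of stability exactly $2$.
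\end{theorem}
\begin{proof}
Fix a rational $\rho\in(1,\sqrt2)$ and an integer $L\geq1$. Choose a large $N$ such that $a_t=N\rho^{-t}$ is an integer for $0\leq t\leq L+1$.

{\em The game.} The resources are the nodes of a multigraph with levels $0,\ldots,L$. Level $t$ has $m_t=m_0\rho^{2t}$ nodes, where $m_0$ makes these numbers integers. A node of level $t$ has $a_t$ edges to level $t+1$ if $t<L$, and $a_{t+1}$ edges to level $t-1$ if $t>0$. These degrees are consistent because $m_ta_t=m_{t+1}a_{t+2}$.

We may take the girth as large as we like, by a standard covering construction. Replace each node $v$ by the nodes $(v,z)$, where $z$ ranges over the binary vectors indexed by the edges. For each edge $i=uv$ and each $z$, connect $(u,z)$ to $(v,z')$, where $z'$ is $z$ with coordinate $i$ flipped. This preserves the degrees and multiplies all $m_t$ by the same factor. A cycle of the new graph projects to a closed non-backtracking walk that uses every edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles. In particular, we may assume that there are no parallel edges.

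Each edge is a player $i$, who chooses between her endpoint $k_i$ of level $t$ and her endpoint $o_i$ of level $t+1$. Each node of level $L$ also has $a_L$ players whose only strategy $k_i=o_i$ is that node. Let $K=(k_i)_i$ and $O=(o_i)_i$. Since $m_ta_t^2=m_0N^2$ for all $t$,
\begin{equation}\label{eq-KO}
\Sum(K)=(L+1)m_0N^2,\qquad\Sum(O)\leq(L/\rho^2+4)m_0N^2.
\end{equation}

{\em The network.} For a resource $e$ of level $t$, let $A_e=N_e(K)$ and $a_e=|A_e|=a_t$. Let $B_e$ be the set of edges between $e$ and level $t-1$, so that $|B_e|\leq a_e$. We make $A_e$ an independent set and $B_e$ a clique, and we link them so that
\begin{equation}\label{eq-disc}
\big|w(X,Y)-\sqrt2\,|X||Y|\big|\leq a_e^{3/2}\qquad\text{for all }X\subseteq A_e,\ Y\subseteq B_e.
\end{equation}
Such links exist. If each pair is linked independently with probability $\sqrt2-1$, then Hoeffding's inequality and a union bound show that (\ref{eq-disc}) fails with probability at most $2\cdot4^{a_e}\exp(-2a_e)<1$. Two players lie together in at most one set $A_e\cup B_e$, so these prescriptions do not conflict. All other pairs are strangers.

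{\em The equilibria.} Given a profile $S$, let $T=\{i:s_i\neq k_i\}$, $g_e=|A_e\cap T|$ and $h_e=|B_e\cap T|$. Consider $R(S)=\sum_i\big(\widehat c_i(S)-\widehat c_i(S_{-i}\diamond k_i)\big)$. By (\ref{eq-marg}), resource $e$ contributes
$$h_e(2h_e-1)+w(A_e\setminus T,B_e\cap T)-g_e(1+a_e-g_e)-w(A_e\cap T,B_e\cap T)$$
to $R(S)$. By (\ref{eq-disc}), this is at least
$$(g_e-\sqrt2h_e)^2+a_e(\sqrt2h_e-g_e)-4a_e^{3/2}.$$
Every player in $T$ has moved from some level $t$ to level $t+1$, so $\sum_ea_eh_e=\rho^{-1}\sum_ea_eg_e$. Therefore
$$R(S)\geq(\sqrt2/\rho-1)\sum_ea_eg_e-4a_L^{-1/2}\,\Sum(K).$$
Moreover, $\Sum(S)\geq\sum_e(a_e-g_e)^2\geq\Sum(K)-2\sum_ea_eg_e$. A coarse correlated equilibrium satisfies $\mathbb E[R(S)]\leq0$, and hence
$$\mathbb E[\Sum(S)]\geq\left(1-\frac{8a_L^{-1/2}}{\sqrt2/\rho-1}\right)\Sum(K).$$
The claim follows from (\ref{eq-KO}) by taking $\rho$ close to $\sqrt2$, then $L$ large, and then $N$ large.\qed
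\end{proof}

\section{Price of Stability for a Class of Social Contexts}\label{sec-lp}

We now prescribe the class from which the context is drawn.

\begin{definition}
A class $\C$ of contexts is {\em replicable} if, for every $\Gamma\in\C$ and every $M$, some context in $\C$ has $M$ disjoint sets of players, each inducing a copy of $\Gamma$. The entries between different copies are arbitrary.
\end{definition}

A class closed under disjoint unions or under joins is replicable. This covers the networks with no induced copy of any given graph $H$, because either $H$ or its complement is connected.

We use the primal-dual method of \cite{B12}. Given two profiles $K$ and $O$, let $K^T$ be the profile in which the players of $T\subseteq V$ follow $O$ and the others follow $K$. A resource with users $U$ in $K$ and $W$ in $O$ has users $[U,W]_T:=(U\setminus T)\cup(W\cap T)$ in $K^T$. The program $LP(\Gamma)$ chooses one slope for each pair $U,W\subseteq V$ so that no $K^T$ has smaller potential than $K$:
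$$\begin{array}{ll}
maximize\ \displaystyle\sum_{U,W}\alpha_{UW}|U|^2\\
subject\ to\\
\displaystyle\sum_{U,W}\alpha_{UW}\big(\psi(U)-\psi([U,W]_T)\big)\leq0,&\quad\forall T\subseteq V\\
\displaystyle\sum_{U,W}\alpha_{UW}|W|^2=1,\\
\alpha_{UW}\geq0,&\quad\forall U,W\subseteq V.
\end{array}$$
Its dual $DLP(\Gamma)$ is
$$\begin{array}{ll}
minimize\ \theta\\
subject\ to\\
\displaystyle\sum_{T\subseteq V}\nu_T\big(\psi(U)-\psi([U,W]_T)\big)+\theta|W|^2\geq|U|^2,&\quad\forall U,W\subseteq V\\
\nu_T\geq0,&\quad\forall T\subseteq V.
\end{array}$$
The primal is feasible with $\alpha_{\{i\}\{i\}}=1$, and the dual with $\nu_V=1$ and $\theta=2$, all other variables being zero. Let $\lambda(\Gamma)\in[1,2]$ be their common optimal value. If $\Gamma'$ is induced by a subset of the players of $\Gamma$, then $\lambda(\Gamma')\leq\lambda(\Gamma)$, since a solution of $LP(\Gamma')$ is also one of $LP(\Gamma)$.

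The program ignores the local minima of the potential, which may be much cheaper than the global one. The following lemma, proved in the Appendix, shows that they can be removed without leaving the class.

\begin{lemma}\label{lem-control}
Let $\C$ be replicable and $\Gamma\in\C$. Let $(\G_0,\Gamma)$ be a game in which each player $i$ has two strategies $k_i$ and $o_i$, the profile $K=(k_i)_i$ is the unique global minimizer of $\Psi$, and $O=(o_i)_i$ has positive cost. Then $\pos(\C)\geq\Sum(K)/\Sum(O)$.
\end{lemma}

\begin{theorem}\label{thm-lp}
Every linear congestion game $\G$ and context $\Gamma$ satisfy $\pos(\G,\Gamma)\leq\lambda(\Gamma)$. For every replicable class $\C$,
$$\pos(\C)=\sup_{\Gamma\in\C}\lambda(\Gamma).$$
\end{theorem}
\begin{proof}
Let $K$ minimize $\Psi$, let $O$ minimize $\Sum$, and let $\nu$ be optimal for $DLP(\Gamma)$. Multiply the constraint of the pair $(N_e(K),N_e(O))$ by $\alpha_e$ and sum over $e$. This gives
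$$\Sum(K)\leq\lambda(\Gamma)\Sum(O)+\sum_T\nu_T\big(\Psi(K)-\Psi(K^T)\big)\leq\lambda(\Gamma)\Sum(O).$$

Conversely, let $\Gamma\in\C$ and take an optimal solution of $LP(\Gamma)$. For each pair $(U,W)$, create a resource of slope $\alpha_{UW}$ that belongs to $k_i$ for $i\in U$ and to $o_i$ for $i\in W$. Add to each $o_i$ a private resource of slope $\delta>0$. Then $\Psi(K^T)\geq\Psi(K)+2\delta|T|$, while $\Sum(K)=\lambda(\Gamma)$ and $\Sum(O)=1+n\delta$. Apply Lemma \ref{lem-control} and let $\delta$ tend to $0$.\qed
\end{proof}

To solve the dual, we use the fact that only the first two moments of $\nu$ matter. Let $q_{ij}$ be half the total weight of the sets $T$ containing exactly one of $i$ and $j$, with $q_{ii}=0$. Given $U$ and $W$, we write $\sigma=\mathbf 1_U-\mathbf 1_W$.

\begin{lemma}\label{lem-moments}
If $\sum_{T\ni i}\nu_T=p$ for every $i$, the dual constraint of $(U,W)$ reads
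\begin{equation}\label{eq-moments}
|U|^2\leq\theta|W|^2+p\big(\psi(U)-\psi(W)\big)+\sum_{i,j}\sigma_i\sigma_jw_{ij}q_{ij}.
\end{equation}
\end{lemma}
\begin{proof}
The indicator vector of $[U,W]_T$ is $\mathbf 1_U$ minus the restriction of $\sigma$ to $T$. Thus
$$\psi(U)-\psi([U,W]_T)=2\sum_{i\in T}\sigma_iw(\{i\},U)-\sum_{i,j\in T}\sigma_i\sigma_jw_{ij}.$$
The sets containing both $i$ and $j$ have total weight $p-q_{ij}$. Sum the identity with weights $\nu_T$. The coefficient of $p$ is its value at $T=V$, namely $\psi(U)-\psi(W)$.\qed
\end{proof}

The next lemma gives our upper bounds. As in \cite{CFKKM11,CK05b}, it combines the inequality $\Psi(K)\leq\Psi(O)$ with the Nash inequalities.

\begin{lemma}\label{lem-upper}
Let $\Gamma$ be a network, $x,y\geq0$ and $u=x+y-1$. Suppose that, for all $U,W\subseteq V$, with $a=|U|$ and $b=|W|$, the quantity
$$F=ua^2+xa+yb(b-1)-yab+2(x+y)f(U)+2x\bar f(W)-yf(U,W)$$
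is non-negative. Then $\lambda(\Gamma)\leq2x+y$.
\end{lemma}
\begin{proof}
Set $\theta=2x+y$, $\nu_V=x$, $\nu_{\{i\}}=y/2$ for each $i$, and all other $\nu_T$ to zero. Then $p=x+y/2$ and $q_{ij}=y/2$ for $i\neq j$. With $c=|U\cap W|$, the last sum in (\ref{eq-moments}) is
$$\frac y2\Big(\psi(U)+\psi(W)-2\big(ab+f(U,W)+c\big)-2(a+b-2c)\Big).$$
By (\ref{eq-psi}), the right side of (\ref{eq-moments}) minus its left side equals $F+yc\geq0$.\qed
\end{proof}

For lower bounds we use {\em balanced} networks, by which we mean disjoint unions of cliques of equal size and their complements.

\begin{lemma}\label{lem-lower}
Let $\Gamma$ be balanced and $\theta=\lambda(\Gamma)$. There are $p\leq\theta/2\leq1$ and $q_0,q_1\in[0,p]$ such that (\ref{eq-moments}) holds for all $U,W$, with $q_{ij}=q_0$ for strangers and $q_{ij}=q_1$ for friends. If $\Gamma$ is complete multipartite with at least two parts, each of size $N$, then also $(N-1)q_0\leq Nq_1$.
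\end{lemma}
\begin{proof}
Average an optimal dual solution over the automorphisms of $\Gamma$. They act transitively on players, on pairs of friends and on pairs of strangers, so Lemma \ref{lem-moments} applies with just two values $q_0,q_1\in[0,p]$. The pair $(\emptyset,\{i\})$ gives $2p\leq\theta$. For the last claim, let $\xi$ be $1$ on one part, $-1$ on another and $0$ elsewhere. Then
$$0\leq\sum_T\nu_T\Big(\sum_{i\in T}\xi_i\Big)^2=\sum_{i,j}\xi_i\xi_j(p-q_{ij})=2N^2q_1-2N(N-1)q_0,$$
as required.\qed
\end{proof}

\section{Results for Structured Social Networks}\label{sec-special}

We begin with classes closed under joins, for which one parameter decides the price of stability.

\begin{theorem}\label{thm-ind}
Let $\C$ be a non-empty class of networks closed under joins. If the largest independence number in $\C$ is $k$, then $\pos(\C)=2k/(k+1)$. If the independence numbers are unbounded, then $\pos(\C)=2$. In particular, the networks of independence number at most $k$ have price of stability $2k/(k+1)$.
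\end{theorem}
\begin{proof}
If the independence number is at most $k$, Tur\'an's theorem gives $2f(U)\geq|U|^2/k-|U|$, and so $\psi(U)\geq(1+1/k)|U|^2$. Hence $\nu_V=k/(k+1)$ and $\theta=2k/(k+1)$ form a feasible dual solution.

Suppose that some member of $\C$ has an independent set of size $k$. The join of $k+1$ copies of it induces the complete multipartite network $\Gamma$ with $k+1$ parts of size $k$. Apply Lemma \ref{lem-lower} to $\Gamma$. Let $U$ be a part, and let $W$ contain one player from each of $b=\lceil k/2\rceil$ other parts. Then $\psi(U)=k^2+k\geq2b^2=\psi(W)$. The last sum in (\ref{eq-moments}) is
$$q_0k(k-1)+2q_1b(b-1)-4q_1kb\leq q_1\big(2(k-b)^2-k^2\big)\leq0.$$
Since $p\leq\theta/2$, inequality (\ref{eq-moments}) gives $k^2\leq\theta(k^2+k)/2$. Thus $\lambda(\Gamma)\geq2k/(k+1)$, and Theorem \ref{thm-lp} completes the proof.\qed
\end{proof}

Next we consider the tribes of \cite{HSW19}. One tribe gives price of stability $1$, and singleton tribes give $1+1/\sqrt3$. General partitions are worse than both.

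\begin{theorem}\label{thm-tribes}
The class of disjoint unions of cliques has price of stability $1+\sqrt{2/3}$.
\end{theorem}

Bounding the clique number by any $r\geq2$ does not affect the price of anarchy, which is $17/3$ already on forests. The price of stability, instead, increases strictly with $r$.

\begin{theorem}\label{thm-clique}
For every $r\geq2$, the class of networks with clique number at most $r$ and the class of $r$-partite networks both have price of stability
$$2-\frac{2}{2+\big(2\sqrt{r-1}+\sqrt{2r-1}\big)^2}.$$
\end{theorem}

Both theorems are proved in the Appendix. It follows from Theorems \ref{thm-two} and \ref{thm-clique} that a class of networks closed under subgraphs has price of stability $2$ if and only if it contains every network. For induced subgraphs the answer is different. Let ${\sf Forb}({\cal F})$ be the class of networks with no induced subgraph in $\cal F$.

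\begin{theorem}\label{thm-dich}
Let $\cal F$ consist of a single graph with at least two vertices, or of finitely many $2$-connected graphs. Then $\pos({\sf Forb}({\cal F}))<2$ if and only if $\cal F$ contains a complete split graph.
\end{theorem}
\begin{proof}
Suppose that $\cal F$ contains a complete split graph on $k\geq2$ vertices, and let $\Gamma\in{\sf Forb}({\cal F})$. Then $\Gamma$ has no induced join of a $k$-clique with an independent set of size $k$. We apply Lemma \ref{lem-upper} with
$$y=\frac{4^{-k^2}}{20k^2},\qquad x=1-\frac{3y}5\geq\frac12,\qquad u=\frac{2y}5.$$
This will give $\lambda(\Gamma)\leq2-y/5$.

The two negative terms of $F$ amount to at most $2yab$. So $F\geq0$ if $b\leq1/(4y)$, or $a\geq5b$, or $b\geq2a+1$, or $f(U)+\bar f(W)\geq2yab$. Assume that none of these holds, that is,
$$b>\frac1{4y},\qquad\frac b2\leq a<5b,\qquad f(U)+\bar f(W)<2yab.$$
We claim that $f(U,W)\leq ab/4$. Suppose not, and draw $k$ players from $U$ and $k$ from $W$, uniformly and independently. As in the argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST54}, two applications of Jensen's inequality show that all $k^2$ cross pairs are friends with probability at least $4^{-k^2}$. Two draws from $U$ are equal or friends with probability $(a+2f(U))/a^2\leq16y$. Two draws from $W$ are equal or strangers with probability $(b+2\bar f(W))/b^2\leq24y$. Since $40y\binom k2<4^{-k^2}$, some outcome induces the excluded join. This contradiction proves the claim. Therefore
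$$F\geq y\Big(\frac25a^2-\frac54ab+b^2\Big)+xa-yb\geq0,$$
because the quadratic form is positive definite and $xa\geq b/4\geq yb$.

For the converse, suppose first that $\cal F$ is a finite family of $2$-connected graphs, none of them complete split, each with at most $g$ vertices. Take the construction of Theorem \ref{thm-two} with girth larger than $g$, and change it in two ways:
\begin{itemize}
\item every player of $A_e$ is a friend of every player of $B_e$;
\item each resource $e$ is replaced by three resources. One has slope $1/\sqrt2$ and is used by everybody who chooses $e$. The other two have slope $1-1/\sqrt2$ and are used, respectively, by the players of $A_e$ and by the players of $B_e$ who choose $e$.
\end{itemize}
By (\ref{eq-marg}), the contribution of $e$ to $R(S)$ keeps its form, with each term $w(X,Y)$ replaced by $\sqrt2|X||Y|$. The estimates (\ref{eq-KO}) and $\Sum(S)\geq\sum_e(a_e-g_e)^2$ still hold. So the price of stability again approaches $2$.

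To see that the network avoids $\cal F$, regard the players with one strategy as pendant edges of the game graph. Any set of at most $g$ players is then a forest, and friends are edges sharing a node. A $2$-connected subgraph of the line graph of a forest consists of edges at a single node. Hence every $2$-connected induced subgraph of the network with at most $g$ vertices lies in one set $A_e\cup B_e$, and is complete split.

Finally, let ${\cal F}=\{H\}$, where $H$ is not complete split. If $H$ is not complete multipartite, then ${\sf Forb}({\cal F})$ contains all complete multipartite networks, whose price of stability is $2$ by Theorem \ref{thm-ind}. Otherwise $H$ has two parts of size at least two, and so it has an induced $4$-cycle $C_4$. Then ${\sf Forb}({\cal F})\supseteq{\sf Forb}(\{C_4\})$, and the previous case applies.\qed
\end{proof}

\section{Conclusions}

In linear congestion games, uniform altruism with weight in $[0,1]$ improves the price of stability, whereas reciprocal friendship can raise it to $2$, even on identical resources. For replicable classes, Theorem \ref{thm-lp} turns the exact value into an extremal problem on the contexts, and we have solved this problem for several natural classes.

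Three questions remain open. Theorem \ref{thm-lp} applies to forests, planar networks and networks of bounded degree, but we have no closed form for these classes. Theorem \ref{thm-dich} does not cover arbitrary finite families of forbidden graphs. Finally, Lemma \ref{lem-control} controls only pure equilibria, so we have not shown that the lower bounds of Theorems \ref{thm-lp}--\ref{thm-clique} extend to mixed or correlated ones.

\section{Appendix}

\subsection{Omitted Material from Section \ref{sec-lp}}

\noindent{\bf Proof of Lemma \ref{lem-control}.}
Fix a large $N$. We take $M=N^2$ copies of $\G_0$ on disjoint resources and add $N$ players called {\em controllers}. Whenever some copy is not in profile $K$, the controllers all turn to one such copy and jointly push one of its players towards $K$. The constant $C$ below, and those hidden in $O(\cdot)$, depend only on $(\G_0,\Gamma)$.

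\smallskip\noindent{\em The objective of a controller.}
In $\G_0$, let $\Delta(T)=\Psi(K^T)-\Psi(K)$ and $D=\max_T\Delta(T)$. Choose $\eta>0$ with $(2n+1)\eta<\Delta(T)$ for all $T\neq\emptyset$. For each $T\neq\emptyset$, fix a player $i_T\in T$ and put $T^-=T\setminus\{i_T\}$.

A {\em state} is a tuple $X=(X_1,\ldots,X_M)$, where $X_c$ is the set of players $i$ of copy $c$ who use $o_i$. We write $X=0$ when all $X_c$ are empty. The set $\cal P$ of {\em positions} consists of an idle position $\bot$ and of the pairs $(c,T)$ with $1\leq c\leq M$ and $\emptyset\neq T\subseteq V$. Define $Q(\bot,X)=0$ and, for $P=(c,T)$,
$$Q(P,X)=\epsilon_P+D\,\big|(X_c\triangle T)\setminus\{i_T\}\big|+
\begin{cases}
2|T|\eta-\Delta(T)&\text{if }i_T\in X_c,\\
(2|T|-1)\eta-\Delta(T^-)&\text{if }i_T\notin X_c.
\end{cases}$$
The numbers $\epsilon_P\in(0,\eta)$ are chosen so that, in every state, different positions have different values of $Q$. This only requires avoiding finitely many hyperplanes. Let $g>0$ be the smallest of these differences over all states.

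We claim that, if $X\neq0$, the minimizer of $Q(\cdot,X)$ has the form $(c,X_c)$. Whenever $X_c\neq\emptyset$,
\begin{equation}\label{eq-match}
Q((c,X_c),X)<(2|X_c|+1)\eta-\Delta(X_c)<0.
\end{equation}
So the minimizer is a pair $(c,T)$ with negative value. If $X_c\notin\{T,T^-\}$, the term in $D$ makes this value positive. If $X_c=T^-$, the value exceeds $(2|X_c|+1)\eta-\Delta(X_c)$. It is then positive if $X_c=\emptyset$, and not minimal otherwise, by (\ref{eq-match}). Hence $X_c=T$, as claimed.

Let $P_v$ be the position of controller $v$, and consider
\begin{equation}\label{eq-ideal}
\Psi^*=\sum_{c=1}^M\Delta(X_c)+\frac1N\sum_{v=1}^NQ(P_v,X).
\end{equation}
If $X\neq0$, some single player can lower $\Psi^*$ by at least $\mu=\min\{\eta,g/N\}$. Indeed, a controller who is not at the minimizer of $Q(\cdot,X)$ lowers it by at least $g/N$ by moving there. Otherwise all controllers are at the same position $(c,T)$, with $X_c=T$. Then player $i_T$ of copy $c$ lowers $\Psi^*$ by exactly $\eta$ by switching strategy.

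It remains to realize $\Psi^*$ cheaply as the potential of a game with context in $\C$.

\smallskip\noindent{\em The context.}
For $P=(c,T)$, the function $Q(P,\cdot)$ is a sum of functions of the strategies $s_j$ of single players. So we can write
$$Q(P,X)=h_P+\sum_{j\text{ in copy }c}\varphi_P(j,s_j),\qquad0\leq\varphi_P\leq C,\quad|h_P|\leq C.$$
Set $h_\bot=0$, and fix $\zeta>0$ with $2nC\zeta<\mu$.

Take a context in $\C$ with sufficiently many disjoint copies of $\Gamma$, and let $M$ of them play the copies of $\G_0$. Each remaining player $v$ has a vector $(w_{vj})_j\in[1,2]^{Mn}$ of weights towards the players of these $M$ copies. By the pigeonhole principle, $N$ of the remaining players have vectors within $\zeta$, in every coordinate, of a common vector $(\bar w_j)_j\in[1,2]^{Mn}$. They are the controllers. Every other player gets one strategy, consisting of a private resource of slope $0$.

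\smallskip\noindent{\em The resources.}
Each controller has one strategy for every position. Let $\kappa=nC/N$. We add five types of resources.
\begin{enumerate}
\item For each $P=(c,T)$, each player $j$ of copy $c$ and each strategy $s$ of $j$, a resource of slope $\varphi_P(j,s)/(2N\bar w_j)$. It belongs to $s$ and to strategy $P$ of every controller.
\item For each player $j$ of a copy, a private resource in one of her strategies, so that her two strategies have the same total slope of types 1 and 2. This total is $O(1/N)$.
\item For each $P\in\cal P$, a resource in strategy $P$ of every controller, so that the total slope of types 1 and 3 in $P$ is $\kappa$.
\item For each pair $v<v'$ of controllers and each ${\cal Z}\subseteq\cal P$, a resource of slope $4\kappa/2^{|{\cal P}|}$. It belongs to the strategies $P\in\cal Z$ of $v$ and to the strategies $P\notin\cal Z$ of $v'$. (Resources indexed by sets of strategies go back to \cite{MS96}.)
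\item For each controller and each $P$, a private resource of slope $(h_P+C)/(2N)$ in her strategy $P$.
\end{enumerate}
All slopes are non-negative, and players of different copies share no resource.

We expand the potential $\Psi$ of the new game over pairs of players. The original resources give $\sum_c\Delta(X_c)$ plus a constant. The diagonal terms of types 1--4 give a constant, by the choice of types 2 and 3 and because a controller always uses half of the type 4 resources of each pair containing her. Two controllers at the same position share total slope $\kappa$, all of types 1 and 3. Two controllers at different positions share a quarter of their type 4 resources, again of total slope $\kappa$. So pairs of controllers also give a constant, whatever their mutual weights. Type 5 gives $\frac1N\sum_vh_{P_v}$ plus a constant. Finally, the pairs formed by a controller and a player of a copy give
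$$\frac1N\sum_v\sum_j\frac{w_{vj}}{\bar w_j}\,\varphi_{P_v}(j,s_j),$$
where $j$ ranges over the copy named by $P_v$, if there is one.

Thus, up to an additive constant, $\Psi$ differs from (\ref{eq-ideal}) by at most $nC\zeta<\mu/2$. Consequently, no profile with $X\neq0$ is a local minimum of $\Psi$, and every pure Nash equilibrium costs at least $M\cdot\Sum(K)$.

Now let every copy play $O$ and every controller play $\bot$. Types 1 and 2 cost $O(M/N)$, types 3 and 4 cost $O(\kappa N^2)$, and type 5 costs $O(1)$. The price of stability is therefore at least
$$\frac{N^2\,\Sum(K)}{N^2\,\Sum(O)+O(N)},$$
and the lemma follows as $N$ grows.\qed

\subsection{Omitted Material from Section \ref{sec-special}}

All classes in this subsection are closed under disjoint unions. By Theorem \ref{thm-lp}, it suffices to compute the supremum of $\lambda$. In the lower bounds, set sizes are rounded to integers, which changes each term of (\ref{eq-moments}) by $O(N)$.

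\

\noindent{\bf Proof of Theorem \ref{thm-tribes}.}
{\em Upper bound.} Apply Lemma \ref{lem-upper} with $y=1/\sqrt6$ and $x=(1+y)/2$. Then
$$2x+y=1+\sqrt{2/3},\qquad u=\frac{3y-1}2>0,\qquad x+y=\frac{3y+1}2,\qquad u(x+y)=\frac18.$$
Let $j\leq a$ be the largest number of players of $U$ in one tribe. Then $2f(U)\geq j(j-1)$ and $f(U,W)\leq jb$, so
$$F\geq F':=ua^2+(x-yb)a+(x+y)j(j-1)-yjb+yb(b-1).$$
For $b=0$, all terms are non-negative. For $b=1$, the identity $u+x-y=y$ gives $F'\geq ya-yj\geq0$. For $b=2$, the identity $x-2y=-u$ gives
$$F'=ua(a-1)+(j-1)\big((x+y)j-2y\big),$$
which is non-negative for integers $a,j\geq0$ because $x>y$. For $b\geq3$, minimizing over real $a$ and $j$ yields
\begin{align*}
F'&\geq yb(b-1)-\frac{(yb-x)^2}{4u}-\frac{(yb+x+y)^2}{4(x+y)}\\
&=\frac{2b}3-(3y+1)\Big(x^2+\frac18\Big)>\frac{2b}3-1.39>0.
\end{align*}

{\em Lower bound.} Apply Lemma \ref{lem-lower} to $N$ tribes of size $N$. Taking $U=\{i\}$ and $W=\{i'\}$ for two friends $i,i'$ gives $4q_1\leq\theta-1$.

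Next let $d=\sqrt{2/3}$, and let $W$ consist of $b=N/2$ players of one tribe. Let $U$ consist of $(1-d)b$ players of $W$ and of $2db$ players from distinct other tribes. Up to $O(N)$, we have
$$\psi(U)-\psi(W)=\big((1+d)^2+(1-d)^2-2\big)b^2=2d^2b^2,$$
and the last sum in (\ref{eq-moments}) is
$$2q_1(db)^2+q_0\big((2db)^2-2(2db)(db)\big)=2q_1d^2b^2.$$
Dividing (\ref{eq-moments}) by $b^2$, we obtain
$$(1+d)^2\leq\theta+2pd^2+2q_1d^2+O(1/N)\leq\theta+\theta d^2+\frac{\theta-1}2d^2+O(1/N).$$
Since $d^2=2/3$, this says $\theta\geq1+d-O(1/N)$.\qed

\

\noindent{\bf Proof of Theorem \ref{thm-clique}.}
Put $t=\sqrt{r-1}$, $\tau=\sqrt{2r-1}$ and $Z=2t+\tau$. The claimed value is $2(1+Z^2)/(2+Z^2)$. We have $\tau^2=2t^2+1$ and $t<\tau<2t$, and for all real $z,\beta$,
\begin{equation}\label{eq-factor}
z^2-4tz\beta+(2t^2-1)\beta^2=(z-Z\beta)(z-Z\beta+2\tau\beta).
\end{equation}

{\em Upper bound.} Let $\Gamma$ have clique number at most $r$. Apply Lemma \ref{lem-upper} with
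$$p=\frac{1+Z^2}{2+Z^2},\qquad q=\frac p{\tau Z},\qquad x=p-q,\qquad y=2q.$$
Then $2x+y=2p$ is the claimed value, $x>0$, and $u=q-p/(1+Z^2)>0$. If $U=\emptyset$, then $F\geq0$, so assume $U\neq\emptyset$.

We use a weighted form of Tur\'an's theorem. Give the vertices of a set non-negative weights, and give each edge the product of the weights of its ends. Then, among the graphs of clique number at most $r$ on this set, the total edge weight is maximized by a complete $r$-partite graph, possibly with empty parts. This follows from the argument of Erd\H{o}s \cite{E70}. Take a vertex whose neighborhood $Y$ has maximum weight, make the complement of $Y$ independent and complete to $Y$, and proceed inside $Y$ by induction on $r$. No weighted degree decreases.

Let $v\in U$ have the most friends in $W$. Add to the graph induced by $W$ a new vertex $v^*$ adjacent to exactly these friends. The clique number remains at most $r$. Give $v^*$ weight $ya/(2x)$ and all other vertices weight $1$. Then $2x\bar f(W)-yf(U,W)$ is at least $xb(b-1)$ minus $2x$ times the total edge weight. Pass to a maximizing complete $r$-partite graph, whose parts meet $W$ in $b_0,\ldots,b_{r-1}$ vertices, with $v^*$ in part $0$. We get
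\begin{equation}\label{eq-LD}
F\geq ua^2+(x-L)a+D,
\end{equation}
where $L=y(2b-b_0)$ and $D=yb(b-1)+x\sum_lb_l(b_l-1)\geq0$. Exchanging $b_0$ with the smallest $b_l$ cannot increase the right side. So we may assume $b_0\leq b/r$.

We first show that, for every real $a$,
\begin{equation}\label{eq-hom}
ua^2-La+D+(x+y)b\geq0.
\end{equation}
Write $a=b_0+z$ and $b=b_0+t\beta$. Then $\sum_{l\geq1}b_l^2\geq\beta^2$, so the left side of (\ref{eq-hom}) is at least
$$p(b_0^2+\beta^2)-\frac{p\,(b_0+z)^2}{1+Z^2}+q\big(z^2-4tz\beta+(2t^2-1)\beta^2\big).$$
The Cauchy--Schwarz inequality gives $(b_0+z)^2\leq(1+Z^2)(b_0^2+z^2/Z^2)$. By (\ref{eq-factor}), the last expression is therefore at least
$$p\Big(\beta^2-\frac{z^2}{Z^2}\Big)+q(z-Z\beta)(z-Z\beta+2\tau\beta)=\Big(q-\frac p{Z^2}\Big)(z-Z\beta)^2\geq0.$$
This proves (\ref{eq-hom}), and hence $L^2\leq4u\big(D+(x+y)b\big)$.

If $L\leq x$, then (\ref{eq-LD}) gives $F\geq0$. Let $L>x$. It suffices to prove $(L-x)^2\leq4uD$. As $(L-x)^2=L^2-x(2L-x)$, this follows from
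\begin{equation}\label{eq-last}
\chi\,yb\leq2L-x,\qquad\text{where }\ \chi=\frac{4u(x+y)}{xy}=2\Big(1-\frac{\tau Z}{1+Z^2}\Big)\frac{\tau Z+1}{\tau Z-1}.
\end{equation}
For $r\geq3$, we have $\tau Z>11$ and $5\tau Z-2(1+Z^2)=2t\tau-\tau^2+2>0$. Hence $\chi\leq2\cdot\frac35\cdot\frac65<\frac53$, while $2L-x>L\geq\frac53yb$. For $r=2$, direct computation gives $\chi<1.55$ and $x/y=1+\sqrt3$. The integer $m=L/y$ exceeds $x/y$, so $m\geq3$, and $b\leq2m/3$. Thus $\chi b<1.04m\leq2m-(1+\sqrt3)$. In both cases (\ref{eq-last}) holds.

{\em Lower bound.} Apply Lemma \ref{lem-lower} to the complete $r$-partite network with parts of size $N$; the symbols $\theta,p,q_0,q_1$ now refer to that lemma. Put $h=N/(1+Z^2)$, $\beta=Zh$ and $z=Z\beta$. Let $U$ be one part, so that $a=N=h+z$. Let $W$ consist of $h$ players of $U$ and of $\beta/t$ players from each other part, so that $b=h+t\beta$.

Up to $O(N)$, the last sum in (\ref{eq-moments}) is
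$$q_0(z^2+\beta^2)+2q_1\big((t^2-1)\beta^2-2tz\beta\big)=(q_0-q_1)(z^2+\beta^2),$$
where the equality uses (\ref{eq-factor}) and $z=Z\beta$. This is at most $O(N)$, because $q_0-q_1\leq1/N$. Also, by (\ref{eq-psi}),
$$\psi(U)-\psi(W)=a^2+h^2+\beta^2-2b^2+O(N).$$
The main term is positive, since $Z>3t$ implies $a\geq2b$. Using $p\leq\theta/2$ in (\ref{eq-moments}), we get
$$a^2\leq\frac\theta2\,(a^2+h^2+\beta^2)+O(N).$$
Finally, $h^2+\beta^2=a^2/(1+Z^2)$, and so $\theta\geq2(1+Z^2)/(2+Z^2)-O(1/N)$.\qed

\end{document}
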